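# Tight Depth Bounds for Learning ResNet Blocks Sequentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ash, Langford and Schapire bounded the training error of their algorithm BoostResNet by $e^{-\gamma^2T/2}$ at depth $T$, assuming an edge condition with parameter $\gamma$ and a covariance condition. We determine the worst-case rate of the same algorithm for modules that end in a linear layer, without the covariance condition. The error is at most $e^{-\gamma^2T^2/4}$ and at most $3e^{-\tilde\Omega(\gamma T^{3/2})}$. The depth needed to fit $m$ examples falls from $O(\gamma^{-2}\log m)$ to
$$\Theta\big(\min\{(\gamma^{-1}\log m)^{2/3},\ \gamma^{-1}\sqrt{\log m}\}\big).$$
The main step is to show that trained residual blocks make progress linear in their edges, where the usual boosting analysis gives quadratic progress. Our lower bounds hold even with the covariance condition.

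## 1 Introduction

How many blocks does a residual network need when they are trained one at a time? And is a block worth more than a round of AdaBoost?

Residual networks, or ResNets (He et al., 2016), build a representation by adding corrections to it, much as boosting builds a classifier. Huang et al. (2018) turned this resemblance into an algorithm, *BoostResNet*. It trains each block together with a temporary linear classifier, and it treats differences of consecutive classifiers as weak learners. Their main theorem gives training error $e^{-\gamma^2T/2}$, the rate familiar from AdaBoost.

A round of BoostResNet, however, refits the whole classifier, so its output satisfies optimality conditions that an AdaBoost step does not. We show that these conditions improve the dependence on both $T$ and $\gamma$.

### 1.1 Summary of Results

Let $\tilde\gamma_t$ be the edge in round $t$. The standard boosting argument bounds the error by $\prod_t\sqrt{1-\tilde\gamma_t^2}$. We prove that this can be replaced by
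$$\prod_t\sqrt{1-\tilde\gamma_t},$$
up to a lower-order term in the exponent, when the scales of the classifiers do not decrease (Theorem 4.3). For arbitrary scales, progress is still linear in the edge, up to a logarithmic factor that we show is necessary.

Under the edge condition of Huang et al., we obtain the following worst-case rates. Corollary 5.2 gives the parameter ranges.

| Quantity | Huang et al. | This paper |
|---|---|---|
| $\ln(1/\text{error})$ for fixed $\gamma$ | $\ge\gamma^2T/2$ | $\frac{T^2}{4}\ln\frac1{1-\gamma^2}+O(T)$ |
| Depth for a fixed error | $O(\gamma^{-2})$ | $\Theta\Big(\big(\frac{\log(1/\gamma)}{\gamma\log\log(1/\gamma)}\big)^{2/3}\Big)$ |
| Depth for zero error | $O(\gamma^{-2}\log m)$ | $\Theta\Big(\min\Big\{\big(\frac{\log m}{\gamma}\big)^{2/3},\frac{\sqrt{\log m}}{\gamma}\Big\}\Big)$ |

The upper bounds need neither the covariance condition nor a globally optimal block. They apply to the unchanged algorithm whenever modules end in a linear layer, as the multilayer perceptron (MLP) modules of Huang et al. do. Arbitrary modules are covered by adding one channel (Section 4.3). Some structural assumption is unavoidable (Proposition 3.3).

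### 1.2 Related Works

Later analyses of blockwise training change both the algorithm and the hypothesis. Nitanda and Suzuki (2018; 2020) use functional gradients and prove rates polynomial in $1/T$. Suggala et al. (2020) and Zozoulenko et al. (2025) prove excess risk bounds whose optimization terms are also polynomial in $1/T$. Chowdhary et al. (2026) give a recent comparison of such methods. The hypotheses of these works are not comparable with ours. For BoostResNet, we know of no earlier improvement on $e^{-\gamma^2T/2}$ and no lower bound.

The product $\prod_t\sqrt{1-\tilde\gamma_t^2}$ comes from Schapire and Singer (1999), and Theorem 4.3(a) adapts their argument. Reading optimality as zero edge under the new distribution follows Kivinen and Warmuth (1999).

**Comparison with boosting at a linear rate.** Hatano and Warmuth (2003) showed that InfoBoost (Aslam, 2000) matches greedy set cover, and so makes progress linear in the edge, when weak hypotheses have one-sided error. Alon et al. (2023) fit a sample with $O(\gamma^{-1}\log m)$ weak hypotheses by allowing an unrestricted aggregation rule. We assume no one-sidedness, and the output is a linear classifier on the last block. An approximate form of one-sidedness emerges from the optimization itself.

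Our edges, like those of Huang et al., belong to the whole normalized network and are measured after training. There is therefore no conflict with the $\Omega(\gamma^{-2})$ lower bound for black-box weak learners (Freund, 1995).

## 2 Preliminaries

The sample is $(x_1,y_1),\dots,(x_m,y_m)\in\mathbb R^n\times\{-1,1\}$.

**Residual blocks.** Given a class $\mathcal F$ of modules $f:\mathbb R^n\to\mathbb R^n$, a ResNet computes
$$g_1(x)=x,\qquad g_{t+1}(x)=g_t(x)+f_t(g_t(x)),\quad f_t\in\mathcal F.$$
We say that $\mathcal F$ has *linear output* if $Af\in\mathcal F$ for all $f\in\mathcal F$ and $A\in\mathbb R^{n\times n}$. MLP modules $V^\top\sigma(W^\top\cdot)$ have linear output for every width and activation.

**Outputs.** The score after round $t$ is $F_t=\mathbf v_t^\top g_t$, with $F_0=0$. Following Huang et al., write $F_t=\alpha_to_t$, where $|o_t|\le1$ on the sample. The *scale* $\alpha_t>0$ may be any number for which this holds. The margins are $a_t(i)=y_iF_t(x_i)$, and $\mathrm{err}_t$ is the fraction of examples with $a_t(i)\le0$.

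**Boosting.** Define the loss, the example weights and the edge by
$$L_t=\frac1m\sum_ie^{-a_t(i)},\qquad D_t(i)=\frac{e^{-a_t(i)}}{mL_t},\qquad\tilde\gamma_t=\frac{\mathbb E_{t-1}[a_t]}{\alpha_t}.$$
Here $\mathbb E_t$ is expectation under $D_t$. Note that $\mathrm{err}_t\le L_t$. We set $\tilde\gamma_0=0$ and, like Huang et al., consider only runs whose later edges are positive.

Round $1$ of BoostResNet minimizes $L_1$ over $\mathbf v_1$. Round $t\ge2$ chooses
$$(f_{t-1},\mathbf v_t)\in\arg\min_{f\in\mathcal F,\ \mathbf v}\ \frac1m\sum_i\exp\Big(-y_i\mathbf v^\top\big[g_{t-1}(x_i)+f(g_{t-1}(x_i))\big]\Big).\tag{1}$$
If some candidate separates the sample, there is no minimizer, and we let the algorithm stop and output that candidate. Otherwise we assume, as Huang et al. do, that the minimum is attained. A sequence of minimizing rounds is an *exact run*.

We let $T$ count rounds. A network with $T$ modules takes $T+1$ rounds, so our upper bounds also hold when $T$ counts modules.

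## 3 ResNet in a Stationary Boosting Framework

Our analysis uses only two consequences of (1).

**Definition 3.1.** A run is *stationary* if every round $t$ satisfies
$$\mathbb E_t[a_t]=\mathbb E_t[a_{t-1}]=0.\tag{2}$$

By convexity, (2) says that no linear combination of $F_{t-1}$ and $F_t$ has smaller loss than $F_t$.

**Lemma 3.2.** *If $\mathcal F$ has linear output, every exact run is stationary.*

A stationary round always leaves some margin negative, since $a_t$ is nonzero and has mean zero. Hence $\tilde\gamma_t<1$ and $\mathrm{err}_t\ge1/m$. Zero error is reached when the algorithm stops. If no stationary run with the required edges has more than $T$ rounds, then round $T+1$ either separates the sample or fails to deliver its edge. This is what we mean by the depth needed for zero error.

Without an assumption on $\mathcal F$, even the full weak learning condition (Definition 4.1 below) gives no guarantee.

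**Proposition 3.3.** *For every $\gamma\le1/3$ and every $T$, some module class has an exact run that satisfies the $\gamma$-edge and covariance conditions and has $\mathrm{err}_T>1/2$.*

This is possible because the proof in Huang et al. applies the covariance inequality to the scores $F_t$, whereas their condition is stated for the normalized scores $o_t$. Both results of this section are proved in Appendix A.

## 4 Stationary Boosting for Binary Classification

### 4.1 Weak Learning Condition

The condition of Huang et al. has two parts, which we name separately.

**Definition 4.1.** Let $0<\gamma<1$. A run satisfies the *$\gamma$-edge condition* if, in every round,
$$\frac{\tilde\gamma_t^2-\tilde\gamma_{t-1}^2}{1-\tilde\gamma_{t-1}^2}\ge\gamma^2.$$
It satisfies the *covariance condition* if, in every round, $e^{-yo_t(x)}$ and $e^{yo_{t-1}(x)}$ have non-positive covariance under $D_{t-1}$, where $o_0=0$.

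Our upper bounds use only the following consequence of the first part:
$$\tilde\gamma_t\ge\delta_t^\gamma:=\sqrt{1-(1-\gamma^2)^t}.\tag{3}$$
The sequence $\delta_t^\gamma$ meets the edge condition with equality, and $\delta_t^\gamma\le\gamma\sqrt t$.

### 4.2 BoostResNet

The margin increment $h=a_t-a_{t-1}$ has mean $\alpha_t\tilde\gamma_t$ under $D_{t-1}$. Since the loss does not increase, $\mathbb E_{t-1}e^{-h}\le1$, so large negative increments are rare. At a large scale, the increment therefore resembles a hypothesis with one-sided error. The next lemma makes this quantitative.

**Lemma 4.2.** *In a stationary run, let $\Delta_t=\ln(L_{t-1}/L_t)$. If all entries of $a_{t-1}$ and $a_t$ are at least $-\beta$, then*
$$\alpha_t\ln\frac1{1-\tilde\gamma_t}\le\Delta_t\,(\alpha_t+\beta+2+\Delta_t).$$

Let $\kappa(\delta)$ be the least positive integer $k$ with $k^k\ge1/\delta$. As $\delta\to0$, it is asymptotic to $\ln(1/\delta)/\ln\ln(1/\delta)$.

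**Theorem 4.3 [Training error bound].** *Every stationary run of $T$ rounds satisfies the following.*

*(a) $L_T\le\prod_{t=1}^T\sqrt{1-\tilde\gamma_t^2}$.*

*(b) If $\alpha_1\le\dots\le\alpha_T$ and $0\le\Gamma\le\frac12\sum_{t=1}^T\ln\frac1{1-\tilde\gamma_t}$, then $L_T\le\exp(-\Gamma+3\sqrt\Gamma)$.*

*(c) If the last $N$ edges are at least $\delta>0$, then for arbitrary scales*
$$L_T\le3\exp\Big(-\frac{\delta N}{20\kappa(\delta)}\Big).$$

*(d) Under the hypothesis of (c), $N\le24\ln(2m)/\delta$.*

Parts (c) and (d) do not require the edges to increase. Under the edge condition, the theorem gives the following.

**Corollary 4.4.** *A stationary run of $T$ rounds that satisfies the $\gamma$-edge condition has*
$$\mathrm{err}_T\le\min\Big\{(1-\gamma^2)^{T(T+1)/4},\ 3\exp\Big(-\frac{\gamma T^{3/2}}{80\kappa(\gamma)}\Big)\Big\}$$
*and*
$$T\le\min\Big\{\Big(\frac{96\ln(2m)}\gamma\Big)^{2/3},\ \frac{2\sqrt{\ln m}}\gamma\Big\}.$$
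*If the scales do not decrease, Theorem 4.3(b) also applies with $\Gamma=\gamma T^{3/2}/3$.*

The proofs are in Appendix B, and the multiclass version is in Appendix F.

### 4.3 Oracle Implementation for ResNet

The proof of Lemma 3.2 needs only a vanishing gradient with respect to the classifier and the module's output layer. The hidden weights may come from any procedure, and the activation need not be differentiable.

For other modules, such as convolutions or decision trees, add one channel $s$, initialized to $F_1$, and use the residual block
$$(g,s)\mapsto\big(g+f(g),\ cs+\mathbf u^\top(g+f(g))\big).$$
Reading the score from this channel gives $F_t=cF_{t-1}+\mathbf u^\top g_t$. For any fixed $f$, the loss is convex in $(c,\mathbf u)$, and every minimizer satisfies (2).

### 4.4 Generalization Error Analysis

**Corollary 4.5.** *Consider ReLU MLP modules with $p\ge n$ parameters each, and let $T_0=(96\ln(2m)/\gamma)^{2/3}$. With probability at least $1-\eta$ over an i.i.d. sample of size $m\ge2$, the following holds. If a run is stationary and satisfies the $\gamma$-edge condition until it stops with a separating network, then that network has test error*
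$$O\Big(\frac{pT_0^2\log(pT_0)\log m+\log(1/\eta)}m\Big).$$

The dependence on $\gamma$ is $\tilde O(\gamma^{-4/3})$. The same argument with the earlier depth bound gives $\tilde O(\gamma^{-4})$. See Appendix C.

## 5 Lower Bounds

Call a run *admissible* if it is exact, uses two channels and a single module class with linear output, and satisfies the covariance condition.

**Theorem 5.1 [Lower bounds].** *Let $\delta_1,\dots,\delta_T\in(0,1)$ and $\Gamma=\frac12\sum_t\ln\frac1{1-\delta_t}$.*

*(a) There are admissible runs with increasing scales, edges arbitrarily close to $\delta_1,\dots,\delta_T$, and*
$$\mathrm{err}_T\ge\frac{1-\max_t\delta_t}{4(1+\Gamma)}\,e^{-\Gamma}.$$

*(b) There is an absolute constant $c>0$ such that, if $\max_t\delta_t\le\delta\le c$ and $T\le c\,\kappa(\delta)/\delta$, some admissible run has edges $\delta_1,\dots,\delta_T$ and $\mathrm{err}_T\ge1/3$.*

*(c) For every even $m\ge8Te^{2\Gamma}$, some admissible run on $m$ examples has edges $\delta_1,\dots,\delta_T$ and $\mathrm{err}_T>0$.*

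Thus the leading term $\Gamma$ in Theorem 4.3(b) is sharp, and the factor $\kappa$ in Theorem 4.3(c) cannot be removed.

**Corollary 5.2 [Tight rates].** *Consider exact runs with linear output under the $\gamma$-edge condition, with or without the covariance condition. In the worst case:*

1. *For fixed $\gamma$, $\ \ln(1/\mathrm{err}_T)=\frac{T^2}4\ln\frac1{1-\gamma^2}+O(T)$.*
2. *Among runs with nondecreasing scales, $\ln(1/\mathrm{err}_T)\sim\gamma T^{3/2}/3$ when $\gamma^2T\to0$ and $\gamma T^{3/2}\to\infty$.*
3. *For fixed $\epsilon\in(0,1/3)$ and $\gamma\to0$, reaching error $\epsilon$ takes $\Theta((\kappa(\gamma)/\gamma)^{2/3})$ rounds.*
4. *For $\gamma\le1/2$ and even $m\ge\gamma^{-2}$, reaching zero error takes $\Theta(\min\{(\gamma^{-1}\ln m)^{2/3},\gamma^{-1}\sqrt{\ln m}\})$ rounds.*

The proofs are in Appendices D and E.

## 6 Conclusions and Future Works

Two first-order conditions determine the worst-case training error of BoostResNet, and its progress is linear in the edge. This also shows that the edge condition is more demanding than it appears, because a stationary run can sustain it for only $O((\gamma^{-1}\log m)^{2/3})$ rounds.

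Two questions remain. We assume exact stationarity, and a version that tolerates small gradients would be useful. Our lower bounds use a frozen feature map followed by a trainable linear layer, and we do not know whether fully trainable MLPs of fixed width attain them.

# Appendix

## A Proofs for Lemma 3.2 and Proposition 3.3

**Proof of Lemma 3.2.** In round $1$, optimality gives $\mathbb E_1[yg_1]=0$. Together with $a_0=0$, this is (2).

For $t\ge2$, write $g=g_{t-1}$ and $f=f_{t-1}(g)$. The loss of $\mathbf v^\top(g+Af)$ is smooth in $(A,\mathbf v)$ and is minimized at $(I,\mathbf v_t)$. Its two gradients vanish there, so
$$\mathbf v_t\,\mathbb E_t[yf]^\top=0,\qquad\mathbb E_t[y(g+f)]=0.$$
The edge is positive, so $\mathbf v_t\ne0$. Hence $\mathbb E_t[yf]=0$, and therefore $\mathbb E_t[yg_t]=\mathbb E_t[yg_{t-1}]=0$. Inner products with $\mathbf v_t$ and $\mathbf v_{t-1}$ give (2). ∎

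Here and in Appendix D, we check the covariance condition with $U=e^{-yo_t}$, $V=e^{yo_{t-1}}$ and the identity
$$\mathrm{Cov}(U,V)=\sum_{i<j}D_{t-1}(i)D_{t-1}(j)(U_i-U_j)(V_i-V_j).\tag{4}$$
In round $1$ the covariance is zero, because $V=1$.

**Proof of Proposition 3.3.** Take $n=1$, all labels $+1$, and a large integer $r$. Place $r^2$ examples at $0$, $r^2$ examples at $1$, and one example at $-1$. Let $\mathcal F$ consist of one module, whose block swaps $0$ and $1$ and fixes $-1$.

Every round minimizes $r^2+r^2e^{-v}+e^v$, so $v=\ln r$ and the error exceeds $1/2$. For $t\ge2$, the pair $(g_{t-1},g_t)$ equals $(0,1)$, $(1,0)$, $(-1,-1)$ with $D_{t-1}$-probabilities $1-2q$, $q$, $q$, where $q=1/(r+2)$.

Put $o_t=c_tg_t$ with
$$c_1=\gamma\,\frac{2r^2+1}{r^2-1},\qquad c_t=\frac{\delta^\gamma_t}{1-3q}\quad(t\ge2).$$
For large $r$, we have $c_t\le1$ for all $t\le T$, and $c_1<\ln2$. The edges are exactly $\delta_t^\gamma$.

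Write $c=c_{t-1}$ and $c'=c_t$. By (4), the covariance is
$$q(1-2q)(1-e^{-c})(1-e^{-c'})(e^c-e^{c'}-1)-q^2(e^{c'}-1)(e^c-e^{-c}).$$
This is negative, because $c<\ln2$ when $t=2$ and $c\le c'$ afterwards. ∎

## B Proof for Theorem 4.3: Training Error Bound

Let $\phi(z)=e^z-1-z$. This function is convex and nonnegative, decreases on $z\le0$, and increases on $z\ge0$. Write $z^\pm=\max(\pm z,0)$.

When a round $t$ is fixed, we drop its index from $\mathbb E_t,\alpha_t,\Delta_t,\tilde\gamma_t$ and put $a=a_{t-1}$, $b=a_t$, $h=b-a$. Since $D_{t-1}/D_t=e^{h-\Delta}$, we have $\mathbb E_{t-1}[X]=\mathbb E[Xe^{h-\Delta}]$ for every $X$. With stationarity, this gives
$$\mathbb Ee^{h-\Delta}=1,\qquad\mathbb Ea=\mathbb Eb=\mathbb Eh=0,\qquad\mathbb E_{t-1}a=0.\tag{5}$$
Jensen's inequality gives $\Delta\ge0$. We can therefore define nondecreasing sequences $\ell_t,\theta_t\ge0$ by
$$e^{\ell_t}=\cosh\theta_t=1/L_t.$$
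Since $\ln\cosh\theta\le\min(\theta,\theta^2/2)$, we have $\theta_t\ge\max(\ell_t,\sqrt{2\ell_t})$.

### B.1 Progress in One Round

**Proof of Lemma 4.2.** The function $(\alpha-b)/\alpha$ is a probability density with respect to $D_t$. Under this density, $e^{h-\Delta}$ has mean $1-\tilde\gamma$. By Jensen's inequality,
$$\mathbb E[(\alpha-b)(h-\Delta)]\le\alpha\ln(1-\tilde\gamma).\tag{6}$$

Next, (5) gives $\mathbb E[(\beta+a)(e^{h-\Delta}-1)]=0$. Hence
$$\mathbb E[(\beta+a)(h-\Delta)]=-\mathbb E[(\beta+a)\phi(h-\Delta)]\le-\mathbb E[h^-\phi(h)].\tag{7}$$
For the inequality, note that $\beta+a\ge0$ everywhere. Where $h<0$, we also have $\beta+a=\beta+b-h\ge h^-$ and $\phi(h-\Delta)\ge\phi(h)$.

The left sides of (6) and (7) add up to
$$\mathbb E[(\alpha+\beta-h)(h-\Delta)]=-(\alpha+\beta)\Delta-\mathbb Eh^2.$$
With $\psi(h)=h^2-h^-\phi(h)$, we obtain
$$\alpha\ln\frac1{1-\tilde\gamma}\le(\alpha+\beta)\Delta+\mathbb E\psi(h).$$

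It remains to show that $\mathbb E\psi(h)\le\Delta^2+2\Delta$. For a real number $h$, let
$$R_h(s)=s^2+2(s+1)e^{h-s}-2-2h.$$
Then $R_h'(s)=2s(1-e^{h-s})$, so the minimum over $s\ge0$ is at $s=h^+$.

- If $h\ge0$, the minimum is $h^2=\psi(h)$.
- If $h<0$, the minimum is $2\phi(h)$, while $\psi(h)=h(e^h-1)$. The difference $2\phi(h)-h(e^h-1)$ vanishes at $0$ and has derivative $e^h(1-h)-1\le0$. It is therefore nonnegative for $h<0$.

Thus $\psi(h)\le R_h(\Delta)$ for every $h$. By (5), $\mathbb ER_h(\Delta)=\Delta^2+2\Delta$. ∎

**Lemma B.1.** *For $t\ge1$, we have $\theta_t\le\alpha_t$ and $\mathbb E_t|a_t|\le2\theta_t$.*

*Proof.* We have $\mathbb Ee^b=1/L_t=\cosh\theta_t$. As in Huang et al., convexity gives $e^b\le\cosh\alpha+(b/\alpha)\sinh\alpha$. Taking expectations proves the first claim.

For the second, Jensen's inequality gives
$$\phi(\mathbb Eb^+)\le\mathbb E\phi(b^+)\le\mathbb E\phi(b)=\cosh\theta_t-1\le\phi(\theta_t).$$
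Hence $\mathbb Eb^+\le\theta_t$. Since $\mathbb Eb=0$, we have $\mathbb E|b|=2\mathbb Eb^+$. ∎

**Lemma B.2.** *If $\tilde\gamma_t\ge\delta$ and $\alpha_t\ge\theta_t/\delta$, then $\Delta_t\ge\delta/10$.*

*Proof.* Let $r_i=\sqrt{D_{t-1}(i)}-\sqrt{D_t(i)}$. Using $e^z\ge1+z$,
$$\sum_ir_i^2=2-2\,\mathbb Ee^{(h-\Delta)/2}\le\Delta.$$
Lemma B.1 gives $\mathbb E(b/\alpha)^2\le\mathbb E|b|/\alpha\le2\delta$. Since $D_{t-1}-D_t=r^2+2r\sqrt{D_t}$, the Cauchy–Schwarz inequality yields
$$\delta\le\tilde\gamma=\sum_i\big(D_{t-1}(i)-D_t(i)\big)\frac{b(i)}\alpha\le\Delta+\sqrt{8\Delta\delta}.$$
This is impossible when $\Delta<\delta/10$, because $0.1+\sqrt{0.8}<1$. ∎

**Lemma B.3.** *Let $d_t=\theta_t-\theta_{t-1}$. Then $d_t\ge\Delta_t$. Moreover, fix $M\in[\ln(2m),\infty]$ and put $\bar\alpha_t=\min(\alpha_t,M)$. For $t\ge2$,*
$$d_t\ge\frac{\tilde\gamma_t}5\min\Big(1,\frac{\bar\alpha_t}{\bar\alpha_{t-1}}\Big).$$

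*Proof.* Convexity of $\ln\cosh$ and Lemma B.1 give
$$\Delta_t\le d_t\tanh\theta_t\le d_t\min(1,\alpha_t),\qquad\Delta_t\le\ell_t\le\alpha_t.$$
All margins are at least $-\ln m$, because $e^{-a_s(i)}\le mL_s\le m$. So Lemma 4.2 applies with $\beta=\max(\bar\alpha_{t-1},\bar\alpha_t)$. It gives
$$\tilde\gamma_t\le\Delta_t\Big(2+\frac\beta{\alpha_t}\Big)+\frac{2\Delta_t}{\alpha_t}\le d_t\Big(4+\frac\beta{\bar\alpha_t}\Big)\le5d_t\max\Big(1,\frac{\bar\alpha_{t-1}}{\bar\alpha_t}\Big).\qquad∎$$

### B.2 Summing over Rounds

**Part (a).** For every real $s$, Jensen's inequality, (5) and convexity give
$$e^{-\Delta}\le\mathbb Ee^{h-\Delta-sb/\alpha}=\mathbb E_{t-1}e^{-sb/\alpha}\le\cosh s-\tilde\gamma\sinh s.$$
The minimum of the right side is $\sqrt{1-\tilde\gamma^2}$. Multiplying over rounds proves (a). In particular, $\ell_t>0$ for $t\ge1$.

**Part (b).** Let $\lambda_t=\frac12\ln\frac1{1-\tilde\gamma_t}$. Lemma 4.2 with $\beta=\alpha_t$ gives
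$$\lambda_t-\Delta_t\le\frac{\Delta_t}{\alpha_t}+\frac{\Delta_t^2}{2\alpha_t}.$$
The proof of (a) gives $\lambda_t-\Delta_t\le\frac12\ln(1+\tilde\gamma_t)\le\frac12$. A minimum is at most a geometric mean, and $\alpha_t\ge\max(\ell_t,\sqrt{2\ell_t})$. Therefore
$$\lambda_t-\Delta_t\le\frac{\Delta_t}{\alpha_t}+\min\Big(\frac{\Delta_t^2}{2\alpha_t},\frac12\Big)\le\frac{\Delta_t}{\alpha_t}+\frac{\Delta_t}{2\sqrt{\alpha_t}}\le\frac{3\Delta_t}{2\sqrt{\ell_t}}\le3\big(\sqrt{\ell_t}-\sqrt{\ell_{t-1}}\big).$$
Summing gives $\Gamma\le\ell_T+3\sqrt{\ell_T}$. Whether or not $\ell_T\le\Gamma$, this implies $\ell_T\ge\Gamma-3\sqrt\Gamma$.

**Part (c).** Let $k=\kappa(\delta)$, and take consecutive rounds $s,\dots,s+k$ among the last $N$. We claim that $d_s+\dots+d_{s+k}\ge\delta/10$.

If $\alpha_s\ge\theta_s/\delta$, the claim follows from Lemma B.2 and $d_s\ge\Delta_s$. Otherwise,
$$\prod_{t=s+1}^{s+k}\frac{\alpha_t}{\alpha_{t-1}}=\frac{\alpha_{s+k}}{\alpha_s}\ge\frac{\theta_s}{\alpha_s}>\delta.$$
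By the AM–GM inequality, these $k$ ratios sum to at least $k\delta^{1/k}\ge1$. The sum is still at least $1$ after each ratio is truncated at $1$. Lemma B.3 with $M=\infty$ now proves the claim.

Using disjoint windows,
$$\theta_T\ge\frac\delta{10}\Big\lfloor\frac N{k+1}\Big\rfloor\ge\frac{\delta N}{20k}-\frac1{10}.$$
Finally, $L_T\le2e^{-\theta_T}$ and $2e^{1/10}<3$.

**Part (d).** Let $M=\ln(2m)$. In each of the last $N$ rounds, $1/m\le L_t\le\sqrt{1-\delta^2}$. Hence $\delta\le\theta_t\le\bar\alpha_t\le M$.

For $j\ge1$, let $N_j$ count those rounds with $\theta_t\in(2^{-j}M,2^{1-j}M]$. These rounds are consecutive. If $s,\dots,s+j$ are among them, then $\bar\alpha_{s+j}/\bar\alpha_s\ge2^{-j}$, so one of the $j$ successive ratios is at least $1/2$. Lemma B.3 gives $\theta_{s+j}-\theta_s\ge\delta/10$.

It follows that $\lfloor(N_j-1)/j\rfloor\le10\cdot2^{-j}M/\delta$, and so
$$N_j\le j\,(1+10\cdot2^{-j}M/\delta).$$
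If $N_j>0$, then $1\le2^{1-j}M/\delta$. Thus $N_j\le12j2^{-j}M/\delta$ in all cases. Summing over $j$ gives $N\le24M/\delta$. ∎

### B.3 Proof for Corollary 4.4

Part (a) and (3) give
$$1/m\le L_T\le(1-\gamma^2)^{T(T+1)/4}\le e^{-\gamma^2T^2/4}.$$
This proves the first error bound and $T\le2\sqrt{\ln m}/\gamma$. If $\gamma^2T\ge1$, then $\gamma^2T^2\ge\gamma T^{3/2}$, and the other two bounds follow as well.

Suppose $\gamma^2T<1$. For $t\ge T/2$, we have $\tilde\gamma_t^2\ge1-e^{-\gamma^2T/2}\ge\gamma^2T/4$. Apply parts (c) and (d) to these $N\ge T/2$ rounds, with $\delta=\max(\gamma,\gamma\sqrt T/2)$. The bounds follow from $\delta N\ge\gamma T^{3/2}/4$ and $\kappa(\delta)\le\kappa(\gamma)$.

For the last assertion, compare power series on $[0,1)$:
$$\ln^2(1-z)=\sum_{j\ge2}\frac2j\Big(1+\frac12+\dots+\frac1{j-1}\Big)z^j\ \ge\sum_{j\ge2\text{ even}}\frac2jz^j=\ln\frac1{1-z^2}.$$
With (3), this gives $2\lambda_t\ge\gamma\sqrt t$. Hence $\sum_t\lambda_t\ge\gamma T^{3/2}/3$. ∎

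## C Proof for Corollary 4.5: Generalization Bound

We use two published results.

- A ReLU architecture with $W$ parameters and $H$ layers has VC dimension $O(WH\log W)$ (Bartlett et al., 2019).
- For a class of VC dimension $d$, with probability at least $1-\eta$, every member consistent with the sample has error $O((d\log m+\log(1/\eta))/m)$ (Blumer et al., 1989).

By Corollary 4.4, the output has at most $T_0$ blocks. Pad it with zero modules, and implement identity paths by $z=z^+-(-z)^+$. It then lies in a fixed architecture with $O(pT_0)$ parameters and $O(T_0)$ layers. The two results give the bound. ∎

## D Proof for Theorem 5.1: Lower Bounds

### D.1 From Margins to Networks

**Lemma D.1.** *Let $a_0=0,a_1,\dots,a_T\in\mathbb R^M$ satisfy (2), and choose any labels $y_1,\dots,y_M$. There is an exact run on $2M$ examples in $\mathbb R^2$, for a module class with linear output, whose margins consist of two copies of each $a_t(i)$.*

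*Proof.* Give the examples $(i,\pm)$ the label $y_i$, and prescribe
$$g_t(i,\pm)=\big(\pm(i+tM),\ y_ia_t(i)\big).$$
The inputs are the points $g_1(i,\pm)$. All prescribed points are distinct, so there is a single map $\varphi$ with $\varphi(g_t)=g_{t+1}-g_t$ for all examples and all $t<T$. Let $\mathcal F=\{A\varphi:A\in\mathbb R^{2\times2}\}$.

In round $t$, every candidate margin vector is a linear combination of $a_{t-1}$, $a_t$, and vectors that are odd under exchanging $+$ and $-$. All of these have mean zero under $D_t$. By convexity, $a_t$ minimizes the loss on their span. So $A=I$ and $\mathbf v=(0,1)$ form a global minimizer. ∎

It therefore suffices to construct margins. We describe them on groups of examples with rational *masses*, which become a sample after clearing denominators. A group with mass $w$ and margin $a$ has *weight* $we^{-a}$.

Raising a scale lowers the corresponding edge to any desired positive value. Since the labels are free, zero margins can be made errors under any fixed convention for $\mathrm{sign}(0)$.

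### D.2 Nested Mistakes: Parts (a) and (c)

Take a population of mass $1$ with nested subsets $W_0\supset\dots\supset W_T$ of masses $1=\epsilon_0>\dots>\epsilon_T>0$. Put
$$H_t=\ln\Big(1+\frac1{\epsilon_t}\Big),\qquad\pi_t=\frac{2\epsilon_t}{1+\epsilon_t},\qquad a_t=\begin{cases}-\frac{1-\epsilon_t}2H_t&\text{on }W_t,\\[2pt]\ \ \frac{1+\epsilon_t}2H_t&\text{off }W_t.\end{cases}$$
Then $a_0=0$. Choose $\alpha_t=\frac{1+\epsilon_t}2H_t$. Its derivative in $\epsilon_t$ is $\frac12(H_t-1/\epsilon_t)<0$, so the scales increase.

The total weight is
$$Z_t=e^{-\alpha_t}\big(\epsilon_te^{H_t}+1-\epsilon_t\big)=2e^{-\alpha_t}=\sqrt{2\pi_t}\,(1+1/\epsilon_t)^{-\epsilon_t/2}\ge\sqrt{\pi_t},\tag{8}$$
where the last step is Bernoulli's inequality.

In particular, $D_t$ has density $1/2$ off $W_t$. So $D_t(W_s)=(1+\epsilon_s)/2$ and $\mathbb E_ta_s=0$ for every $s\le t$. This proves (2).

The function $1-a_t/\alpha_t$ equals $2/(1+\epsilon_t)$ on $W_t$ and vanishes elsewhere. Therefore
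$$1-\tilde\gamma_t=\frac2{1+\epsilon_t}\cdot\frac{1+\epsilon_{t-1}}2\cdot\frac{\epsilon_t}{\epsilon_{t-1}}=\frac{\pi_t}{\pi_{t-1}}.\tag{9}$$
Because the sets are nested, $a_{t-1}$ and $a_t$ never order two examples oppositely. Every term of (4) is thus non-positive, for any scales.

**Part (c).** Let $M=m/2$. Choose $\epsilon_t$ to be the largest nonnegative multiple of $1/M$ with $\pi_t\le(1-\delta_t)\pi_{t-1}$. The map $\epsilon\mapsto2\epsilon/(1+\epsilon)$ is $2$-Lipschitz, so $\pi_t\ge(1-\delta_t)\pi_{t-1}-2/M$. Hence
$$\pi_T\ge e^{-2\Gamma}-2T/M>0.$$
By (9), the edges are at least $\delta_t$. Raise the scales to obtain equality, and apply Lemma D.1.

**Part (a).** Add an idle group, whose margin is always zero, with mass
$$\rho=\eta\,(1-\max_t\delta_t)\,e^{-\Gamma-1},\qquad\eta=\frac1{1+\Gamma}.$$
This preserves (2) and multiplies edge $t$ by $Z_{t-1}/(Z_{t-1}+\rho)$. Allowing real masses for now, the edges equal $\delta_t$ if we set
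$$\pi_t=\pi_{t-1}\big(1-\delta_t(1+\rho/Z_{t-1})\big).$$

We show by induction that $\pi_t\ge\prod_{s\le t}(1-\delta_s)^{1+\eta}$, so that this recursion is well defined. The hypothesis for $t-1$ and (8) give $Z_{t-1}\ge e^{-\Gamma-1}$. Hence $\rho/Z_{t-1}\le\eta(1-\delta_t)$, and
$$\pi_t/\pi_{t-1}\ge(1-\delta_t)(1-\eta\delta_t)\ge(1-\delta_t)^{1+\eta}.$$

The error is at least $\rho/(1+\rho)$. This strictly exceeds the claimed bound, because $e(1+\rho)\le e+1<4$. Replacing $\rho$ and the $\epsilon_t$ by nearby rationals preserves the bound and (2), and changes the edges arbitrarily little.

It remains to check the new terms of (4) for $t\ge2$. Their sum is a positive multiple of $\mathbb E_{t-1}[(U-1)(V-1)]$. On $W_t$ we have $U\ge1\ge V$, so the integrand is non-positive. On the set $C$ of non-idle examples outside $W_t$, the function $U-1$ is a negative constant, and
$$\mathbb E_{t-1}[(V-1)\mathbf 1_C]\ge\mathbb E_{t-1}[a_{t-1}\mathbf 1_C]/\alpha_{t-1}\ge0.$$
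The last inequality holds because $a_{t-1}$ has mean zero and is non-positive off $C$. So the covariance condition holds. ∎

### D.3 Oscillating Scales: Part (b)

The construction prepares a few small groups with very negative margins. Correcting them one at a time shrinks the scale, and supplies an edge while barely reducing the loss.

Let $u=1/\lfloor1/(26\delta)\rfloor\ge26\delta$. All asymptotics are as $u\to0$. Put
$$K=\lceil\ln^2(1/u)\rceil,\qquad J=\Big\lfloor\frac{\ln(1/u)}{4\ln K}\Big\rfloor,\qquad B_j=K^j.$$
Then $B_J\le u^{-1/4}$, $J=\Theta(\kappa(\delta))$, and $e^{-K}$ is smaller than every fixed power of $u$.

**Groups.** Two *balancing* groups have masses $4$ and $1$ and margins $p_t$ and $-q_t$. An idle group has mass $5$ and margin zero.

There are $1/u$ cycles. Each cycle has two *jump* groups of mass $u$, and *outlier* groups $j=2,\dots,J$. Outlier $j$ has a rational mass $w_j$ with $w_je^{B_j}\in[u/K,2u/K]$.

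The total mass is $12+o(1)\le13$, so the error is always at least $5/13$.

**Schedule.** In round $1$, set $p_1=q_1=\ln2$ and all other margins to zero. The cycles then run one after another. Each moves its own groups as follows.

1. In its first round, the first jump group moves to $B_J$, and each outlier $j$ moves to $-B_j+\ln(1/u)$.
2. In its second round, the first jump group moves to $K$, the second moves to $B_J$, and each outlier $j$ moves to $-B_j$.
3. In the next $J-1$ rounds, outliers $J,J-1,\dots,2$ return to zero, one per round. In the first of these rounds, the second jump group moves to $K$.

There are $1+(J+1)/u=\Theta(\kappa(\delta)/\delta)$ rounds in total.

**Stationarity.** Define the following sums over all non-balancing groups:
$$P_t=\sum we^{-a_t}a_t,\qquad Q_t=\sum we^{-a_t}(a_t-a_{t-1}).$$
A jump group that has moved, or an outlier at zero, has weight at most $e^{-K}$. Together, such groups contribute $o(u^2)$ to either sum. Outliers with negative margin have total weight at most $2Ju/K$, and at most $2Ju^2/K$ in the first round of a cycle.

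It follows that $P_t=O(u^{3/4})$. Also, $Q_t$ is $O(u^{7/4})$ in the first round of a cycle, $O(Ju\ln(1/u)/K)=o(u)$ in the second, and $o(u^2)$ in the others. Hence $\sum_t|Q_t|=o(1)$.

Write $z=(p,q)$ and $z^*=(\ln2,\ln2)$, and let
$$G(z)=4pe^{-p}-qe^q,\qquad S(z)=4e^{-p}+e^q.$$
Round $1$ is stationary, since $G(z^*)=0$. For $t\ge2$, condition (2) is equivalent to
$$G(z_t)=-P_t,\qquad\nabla S(z_t)\cdot(z_t-z_{t-1})=Q_t.\tag{10}$$

At $z^*$, the gradients $\nabla G=(2-2\ln2,\,-2-2\ln2)$ and $\nabla S=(-2,2)$ are linearly independent. So $(G,S)$ is a diffeomorphism near $z^*$. By the implicit function theorem, (10) also has a locally unique solution $z_t$ that depends smoothly on $(z_{t-1},P_t,Q_t)$ near $(z^*,0,0)$.

Fix a sufficiently small ball around $z^*$, independent of $u$. Suppose that $z_1,\dots,z_{t-1}$ have been constructed inside it. Then $z_t$ exists. Since $z_{t-1}$ solves the same system with data $(z_{t-1},P_{t-1},0)$, smoothness gives $|z_t-z_{t-1}|=O(u^{3/4})$. Taylor's theorem and (10) give
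$$S(z_t)-S(z_{t-1})=Q_t+O(u^{3/2}).$$
Summing over at most $O(J/u)$ rounds yields $S(z_t)=S(z^*)+o(1)$. Also $G(z_t)=o(1)$. Hence $z_t=z^*+o(1)$, uniformly in $t$. For small $u$, the point $z_t$ lies in the ball, which completes the induction.

**Edges.** Take $\alpha_t=\max_i|a_t(i)|$. The first edge is at least $3/13$. For later rounds, (2) gives
$$\tilde\gamma_t\alpha_t\sum we^{-a_{t-1}}=\sum w\,(e^{-a_{t-1}}-e^{-a_t})(a_t-a_{t-1}),$$
with sums over all groups. Each term on the right is nonnegative. The sum on the left is at most $13$, because the loss does not increase.

- In the first two rounds of a cycle, $\alpha_t=B_J$. The group that jumps contributes $u(1-e^{-B_J})B_J\ge u\alpha_t/2$.
- When outlier $j$ returns, $\alpha_t=B_{j-1}$. That outlier contributes $w_j(e^{B_j}-1)B_j\ge uB_j/(2K)=u\alpha_t/2$.

Every edge is therefore at least $u/26\ge\delta$. Keep the first $T$ rounds, and raise the scales so that the edges equal $\delta_t$.

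**Covariance.** For $t\ge2$, the mean value theorem gives
$$(U_i-U_j)(V_i-V_j)=-\xi_{ij}\,\frac{(a_t(i)-a_t(j))(a_{t-1}(i)-a_{t-1}(j))}{\alpha_t\alpha_{t-1}},\qquad\xi_{ij}\in[e^{-2},e^2].$$
Multiply (4) by $\alpha_t\alpha_{t-1}$, and note that the total weight lies in $[5,13]$.

Consider first the balancing groups together with the groups whose margin is zero in both rounds. All pairs among them contribute non-positively, and the two balancing groups contribute $-\Omega(1)$.

The remaining groups have total weight $O(u)$ at time $t-1$. Pairs involving them contribute $O(uB_J^2)=O(\sqrt u)$. So the covariance is negative for small $u$, and Lemma D.1 completes the proof. ∎

## E Proof for Corollary 5.2: Tight Rates

The upper bounds on error and depth follow from Lemma 3.2 and Corollary 4.4. For the lower bounds, take $\delta_t=\delta_t^\gamma$, so that
$$\Gamma=\frac{T(T+1)}4\ln\frac1{1-\gamma^2}+\frac12\sum_{t=1}^T\ln(1+\delta_t^\gamma).\tag{11}$$

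**Items 1 and 2.** Apply Theorem 5.1(a) with $\gamma'>\gamma$ in place of $\gamma$. Edges close enough to $\delta_t^{\gamma'}$ satisfy the $\gamma$-edge condition. Letting $\gamma'\downarrow\gamma$ shows that the worst-case value of $\ln(1/\mathrm{err}_T)$ is at most
$$\Gamma+\ln\frac{4(1+\Gamma)}{1-\delta_T^\gamma}.$$
For fixed $\gamma$, the last term is $O(T)$, and (11) gives item 1. In the regime of item 2, $\delta_t^\gamma\sim\gamma\sqrt t$ uniformly. Then $\Gamma\sim\gamma T^{3/2}/3$, and the last term is $o(\Gamma)$.

**Item 3.** Let $\delta=(\gamma^2\kappa(\gamma))^{1/3}$, so that $\kappa(\delta)/\delta=\Theta((\kappa(\gamma)/\gamma)^{2/3})$. If $T\le c'(\kappa(\gamma)/\gamma)^{2/3}$ for a small constant $c'$, then $\delta_T^\gamma\le\gamma\sqrt T\le\delta$. Theorem 5.1(b) applies.

**Item 4.** For $\gamma\le1/2$, (11) gives $\Gamma\le\gamma^2T^2+\gamma T^{3/2}$. Let $T$ be at most a small constant $c'$ times the stated minimum. Then $2\Gamma\le\frac14\ln m$ and $8T\le8c'\sqrt{m\ln m}\le m^{3/4}$. Theorem 5.1(c) applies. ∎

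## F Stationary Boosting for Multiclass Classification

With $C$ classes, index the margins by the $m(C-1)$ pairs $(i,l)$ with $l\ne y_i$:
$$a_t(i,l)=F_t(x_i,y_i)-F_t(x_i,l),\qquad|a_t(i,l)|\le\alpha_t.$$
Define $L_t$, $D_t$ and $\tilde\gamma_t$ from these margins as in Section 2. Then $\tilde\gamma_t$ is the cost-matrix edge of Huang et al., and the training error is at most $(C-1)L_t$.

Appendix B uses only the margin vectors and (2). Theorem 4.3 and Corollary 4.4 therefore hold for stationary multiclass runs, with $m$ replaced by $m(C-1)$ and the error bounds multiplied by $C-1$. The construction of Section 4.3, with $C$ extra channels, provides stationarity for any module class.
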